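# The Optimal Convergence-Accuracy Trade-Off for Local Update Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast, and how accurately, one can learn when each round samples $M$ clients that take $K$ local steps. Charles and Konečný (2021) bounded this trade-off for quadratic models under full participation. We extend their bound to every cohort size and then determine the best trade-off that any method in a much larger class can achieve. For condition number $\kappa_0$, the optimal rate per round is exactly $e^{-h}$, where
$$\cosh h+\frac{\sinh h}{M}=\cosh\Big(K\log\frac{\sqrt{\kappa_0}+1}{\sqrt{\kappa_0}-1}\Big).$$
In small cohorts, $K$ local steps therefore save a factor of order $K^2$ in communication. If the client minimizers lie in a ball of radius $C$, this speedup lasts until the error is of order $\sqrt{\kappa_0}\,C$, and no further. We obtain matching upper and lower bounds on the number of rounds on both sides of this threshold. The bounds extend to all smooth, strongly convex losses at the cost of a factor $\log(2M)$ in $K$.

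## 1 Introduction

In federated learning, a server trains a model by repeatedly contacting a small cohort from a large population of clients. To save communication, FedAvg (McMahan et al., 2017) has each client take several gradient steps before replying. Meta-learning algorithms such as MAML (Finn et al., 2017) treat sampled tasks in a similar way.

Charles and Konečný (2021) placed these algorithms in one family of *local update methods*. On quadratic models, each such method minimizes a surrogate loss, with its own minimizer $\tilde x$ and condition number $\kappa$. Their main result (Theorems 3 and 4, combined in Corollary 1) states that
$$\|x_T-x^*\|\le\rho^T\|x_0-\tilde x\|+8C\,\frac{\sqrt{\kappa_0}-\sqrt\kappa}{\sqrt{\kappa_0}+\sqrt\kappa},\tag{1}$$
where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ under server momentum. Patel et al. (2024) later bounded $\|\tilde x-x^*\|$ under Hessian similarity. Wang (2026) found the smallest bias compatible with a given $\kappa$ when client gradients at $x^*$ are bounded. That frontier concerns a fixed update rule with full participation, and it does not count local steps.

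Two questions remain. The first is what replaces (1) when clients are sampled. For $K=1$, accelerated mini-batch SGD halves the error in $O(\sqrt{\kappa_0}+\kappa_0/M)$ rounds, down to a statistical error (Woodworth and Srebro, 2021). Classical momentum nearly matches this on quadratics (Garg and Dereziński, 2026; see also Bollapragada et al., 2022). Li et al. (2024) and Li and Richtárik (2024) analyze proximal updates when clients share a minimizer, the former also with sampling.

The second question is whether the trade-off belongs to the problem or only to particular algorithms. The communication lower bounds of Arjevani and Shamir (2015) and Woodworth et al. (2020) have all clients present and allow any number of local steps. For $K=1$, the lower bound of Woodworth and Srebro (2021) captures the $\kappa_0/M$ term only while $MT\le\kappa_0/2$.

**Contributions.** We answer both questions.

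1. We prove a version of (1) for every cohort size (Corollary 1). The settings covered by (1) always have $\kappa\ge\kappa_0/K$. We show that the same family contains a method with $\kappa\le1+\kappa_0/K^2$.
2. We show that this method has exactly the optimal rate, for all $\kappa_0$, $K$ and $M$. When clients share a minimizer, its worst-case error is within a factor of 2 of optimal at every horizon (Theorem 2). The comparison allows arbitrary servers, adaptive hyperparameters and control variates.
3. We show that local steps stop helping once the error is of order $\sqrt{\kappa_0}\,C$, and we determine the round complexity above and below this level (Theorems 3 and 4).
4. We extend the round complexity to non-quadratic losses, up to a factor $\log(2M)$ in $K$ (Theorem 5).

The case $K=1$, $C=0$ is ordinary mini-batch optimization, and it serves here as a building block. Our subject is $K>1$ and $C>0$. The main tool is Lemma 3, which builds clients on which $K$ local steps reveal no more than one step on a better-conditioned problem. Table 1 compares the resulting rates.

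*Table 1: Order of the number of rounds needed to halve the error above the accuracy floor, for $\kappa_0\ge 9$ and $K\le\sqrt{\kappa_0}$.*

| Result | Setting | Rounds |
|---|---|---|
| Charles and Konečný (2021) | full participation | $\sqrt{\kappa_0/K}$ |
| Woodworth and Srebro (2021) | $K=1$ | $\sqrt{\kappa_0}+\kappa_0/M$ |
| Corollary 1(a), FedAvg | any $K,M$ | $\sqrt{\kappa_0/K}+\kappa_0/(MK)$ |
| Corollary 1(b), optimal by Theorem 2 | any $K,M$ | $\sqrt{\kappa_0}/K+\kappa_0/(MK^2)$ |

**Notation.** Norms are Euclidean or spectral, $\|x\|_A^2=\langle x,Ax\rangle$, and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. A *contraction* is a matrix of norm at most 1. The Chebyshev polynomial $\mathsf T_K$ is defined by $\mathsf T_K(\cosh t)=\cosh Kt$. The symbols $O$ and $\asymp$ hide only absolute constants.

## 2 Problem Setup

Let $\mathcal P$ be a distribution on a finite set of clients. Except in Section 5, client $i$ has the loss
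$$f_i(x)=\tfrac12\|x-c_i\|_{A_i}^2,\qquad x\in\mathbb R^d.$$
We seek the minimizer $x^*$ of $f=\mathbb E_{i\sim\mathcal P}f_i$, under the assumptions of Charles and Konečný (2021).

**Assumption 1.** Each $A_i$ is symmetric with spectrum in $[\mu,L]$, where $0<\mu<L$.

**Assumption 2.** Some point $p$ satisfies $\|c_i-p\|\le C$ for every $i$.

The center $p$ is not known to the algorithm. We write
$$\kappa_0=\frac L\mu,\qquad h_0=\log\frac{\sqrt{\kappa_0}+1}{\sqrt{\kappa_0}-1},\qquad\tau_0=\frac{L+\mu}{L-\mu}=\cosh h_0 .$$

### 2.1 Local Update Methods

In round $t=0,\dots,T-1$, the server sends $x_t$ to a cohort $I_t$ of $M$ independent draws from $\mathcal P$. Each member runs $K$ steps of gradient descent on $f_i+\frac\alpha2\|\cdot-x_t\|^2$, starting from $x_t$, with learning rate $\gamma$. It returns the sum of its gradients weighted by $\Theta=(\theta_1,\dots,\theta_K)\ge0$. The server passes the average reply $q_t$ to a first-order optimizer. We write $M=\infty$ for full participation.

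By Theorem 1 of Charles and Konečný (2021), client $i$ replies with $g(A_i)(x_t-c_i)$, where
$$g(\lambda)=\lambda Q(\lambda),\qquad Q(\lambda)=\sum_{k=1}^K\theta_k\big(1-\gamma(\lambda+\alpha)\big)^{k-1}.$$
Let $\tilde\mu$ and $\tilde L$ be the minimum and maximum of $g$ on $[\mu,L]$. We assume $\tilde\mu>0$ and set $\kappa=\tilde L/\tilde\mu>1$. The surrogate loss $\frac12\mathbb E\|x-c_i\|^2_{g(A_i)}$ then has a unique minimizer $\tilde x$.

The bound (1) concerns two *standard settings*:

- (I) $\Theta=(1,\dots,1)$ and $\gamma<(L+\alpha)^{-1}$, as in FedAvg and FedProx.
- (II) $\Theta=(0,\dots,0,1)$ and $\gamma<(KL+\alpha)^{-1}$, as in MAML-style methods.

In both, $Q$ is positive and nonincreasing on $[\mu,L]$, and $g$ is nondecreasing there (see the proofs of their Lemmas 3 and 4).

### 2.2 General $K$-Step Methods

Our lower bounds apply to a larger class.

**Definition 1.** In a *$K$-step method*, the server sends each cohort member a list of vectors, whose length is bounded independently of $d$. The member evaluates its gradient at up to $K$ adaptively chosen points and reports everything it computed. Each point must lie in the span of the list and the member's earlier gradients from that round. The lists and the output $x_T$ are arbitrary measurable, possibly randomized, functions of all that the server has seen.

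This includes adaptive server optimizers, client momentum, control variates, and signed or time-varying $\Theta$. For finite $M$, define the minimax error
$$\mathcal E_T(D,C)=\inf_{K\text{-step methods}}\ \sup\ \|x_T-x^*\|_{\rm rms}.$$
The supremum is over all dimensions and populations that satisfy Assumptions 1 and 2 and $\|x_0-x^*\|\le D$, with $x_0=0$.

## 3 Convergence and Accuracy with Sampled Clients

### 3.1 Condition Numbers

In the standard settings, $\kappa=\kappa_0Q(L)/Q(\mu)\ge\kappa_0/K$. Indeed, $1\le Q\le K$ in (I), and $Q(L)/Q(\mu)\ge(1-1/K)^{K-1}\ge1/K$ in (II). It is classical that Chebyshev polynomials do better (Golub and Varga, 1961). They can be realized with nonnegative weights, provided the client learning rate is large.

**Lemma 1.** *For every $K$ there are $\gamma>0$ and $\Theta\ge0$ such that, with $\alpha=0$,*
$$g(\lambda)=\mathsf T_K(\tau_0)-\mathsf T_K\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big).$$
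*The resulting condition number is $\kappa_\star=\coth^2(Kh_0/2)\le\min\{\kappa_0,\,1+\kappa_0/K^2\}$.*

We call this the *Chebyshev setting*. For $K=2$, it is first-order MAML with $\gamma=1/(L+\mu)$. For large $K$, one would compute the same reply by the three-term Chebyshev recurrence.

### 3.2 Convergence Rates

Let $s=\frac{M-1}{M+1}$, with $s=1$ if $M=\infty$, and let $\tau=\frac{\kappa+1}{\kappa-1}$. Define $\rho=\rho_M(\kappa)$ as the root in $(0,1)$ of
$$\rho^{-1}+s\rho=(1+s)\tau.\tag{2}$$
Explicitly,
$$\rho_M(\kappa)=\frac{(M+1)(\kappa-1)}{M(\kappa+1)+\sqrt{4M^2\kappa+(\kappa-1)^2}}.$$
This is the gradient descent rate at $M=1$ and the heavy-ball rate at $M=\infty$. In the Chebyshev setting we write $\rho_\star=\rho_M(\kappa_\star)=e^{-h}$, and (2) becomes
$$\cosh h+M^{-1}\sinh h=\cosh(Kh_0).\tag{3}$$

The server uses heavy-ball momentum with a fixed schedule. Put $a_{-1}=0$, $a_0=1$, $a_{t+1}=(1+s)\tau a_t-sa_{t-1}$, and $b_T=\tau a_{T-1}-sa_{T-2}$. With $\eta=2/(\tilde L+\tilde\mu)$, the update is
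$$x_{t+1}=(1+\beta_t)(x_t-\eta q_t)-\beta_tx_{t-1},\qquad
\beta_t=\begin{cases}sa_{t-1}/a_{t+1},&t<T-1,\\ sa_{T-2}/b_T,&t=T-1.\end{cases}\tag{4}$$

**Theorem 1.** *Let $1\le M\le\infty$ and $\nu=\sqrt{(1-s^2)/(1-s^2\rho^2)}\le1$. Any local update method with $\tilde\mu>0$ and server update (4) satisfies*
$$\|x_T-\tilde x\|_{\rm rms}\le(1+s)\rho^T\|x_0-\tilde x\|+\nu\sqrt\kappa\,C.$$

### 3.3 Distance to the True Minimizer

**Lemma 2.** *We always have $\|x^*-p\|\le\sqrt{\kappa_0}\,C$ and $\|\tilde x-p\|\le\sqrt\kappa\,C$. In the standard settings, $\|\tilde x-x^*\|\le(\sqrt{\kappa_0}-\sqrt\kappa)\,C$.*

The triangle inequality now gives our replacement for (1).

**Corollary 1.** *Let $1\le M\le\infty$, and let the server use (4).*

*(a) In the standard settings,*
$$\|x_T-x^*\|_{\rm rms}\le2\rho_M(\kappa)^T\|x_0-\tilde x\|+\big(\sqrt{\kappa_0}-(1-\nu)\sqrt\kappa\big)C.$$

*(b) In the Chebyshev setting,*
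$$\|x_T-x^*\|_{\rm rms}\le2\rho_\star^T\|x_0-x^*\|+7\sqrt{\kappa_0}\,C.$$

At $M=\infty$ we have $\nu=0$. Part (a) then has the rate of (1), with the usual Chebyshev prefactor 2, and with $\sqrt{\kappa_0}+\sqrt\kappa$ in place of the constant 8. This growth in $\kappa_0$ is necessary. The proof of the constant 8 treats similar matrices as having equal norms, and the first example in Appendix C violates that constant for large $\kappa_0$.

## 4 Comparing with All $K$-Step Methods

Corollary 1(b) consists of a rate and a floor. We show that both are optimal.

**The Optimal Rate.** The rate cannot be improved even when all clients share a minimizer.

**Theorem 2.** *For all $\kappa_0>1$, $D>0$ and integers $K,M,T\ge1$,*
$$\rho_\star^TD\ \le\ \mathcal E_T(D,0)\ \le\ \frac{2M}{M+1}\,\rho_\star^TD.$$

The lower bound must rule out methods that combine many different polynomials of the Hessians across clients and rounds. The next lemma handles all of these polynomials at once.

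**Lemma 3.** *Let $V$ be a symmetric contraction on a Euclidean space $\mathcal G$. There is a symmetric contraction $U$ on $\mathcal G\otimes\mathbb R^K$ with the following property. For every polynomial $P$ of degree at most $K$, the compression of $P(U)$ to $\mathcal G\otimes e_1$ equals $P^\flat(V)$, where $P^\flat$ is an affine function with $P^\flat(\mathsf T_K(\tau_0))=P(\tau_0)$.*

**The Accuracy Floor.** The next bound does not depend on $K$.

**Theorem 3.** *If $\kappa_0\ge9$ and $D\ge\sqrt{\kappa_0}\,C$, then*
$$\mathcal E_T(D,C)\ge\sqrt{\kappa_0}\,C\cdot\max\Big\{\frac{e^{-h_0T}}{10},\ \frac1{2\sqrt{1+MT/\kappa_0}}\Big\}.$$

Getting a constant factor below the floor therefore takes $\Omega(\sqrt{\kappa_0}+\kappa_0/M)$ rounds, however much the clients compute. Accelerated mini-batch SGD already halves the error in that many rounds.

**Round Complexity.** Together, these results give the optimal trade-off. Define
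$$R(K)=\frac{\sqrt{\kappa_0}}K+\frac{\kappa_0}{MK^2},\qquad\Lambda=\sqrt{\kappa_0}\,C.$$

**Theorem 4.** *Let $\kappa_0\ge9$, $K\le\sqrt{\kappa_0}$, $\Lambda\le D$ and $0<\epsilon\le D/2$. The least $T$ with $\mathcal E_T(D,C)\le\epsilon$ satisfies*
$$T\asymp\begin{cases}R(K)\log\dfrac D\epsilon,&\epsilon\ge8\Lambda,\\[2ex]
R(K)\log\dfrac D\epsilon+\sqrt{\kappa_0}\log\dfrac\Lambda\epsilon+\dfrac{\kappa_0\Lambda^2}{M\epsilon^2},&\epsilon\le\Lambda/20.\end{cases}$$

Above the floor, the rate stops improving at cohort size $M\asymp\sqrt{\kappa_0}/K$. For smaller cohorts, doubling $K$ is worth as much as quadrupling $M$. Below the floor, our method switches from local updates to mini-batch gradients. This two-phase design is due to Hou et al. (2022).

## 5 Beyond Quadratic Models

**Theorem 5.** *Replace Assumption 1 by the condition that each $f_i$ is $L$-smooth and $\mu$-strongly convex, with minimizer $c_i$. Then the lower bounds of Theorem 4 remain valid. Its upper bounds hold with $R(K)$ replaced by $R\big(\max\{1,K/\log_2(2M)\}\big)$.*

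The surrogate here is the average Moreau envelope, as in Li et al. (2024). The accuracy required of each local solve depends on $M$ but not on $\kappa_0$ or $\epsilon$. For bounded cohort sizes, quadratics are therefore the hardest losses up to constant factors.

## 6 Limitations and Discussion

Our results are worst-case statements about populations much larger than $MT$, in high dimension. Methods that revisit a small population, or that exploit Hessian similarity, can be faster. Definition 1 leaves the server unrestricted, but it excludes coordinate-wise adaptive optimizers on the clients. As in (1), local gradients are exact, and accuracy is measured before adaptation.

Two gaps remain. We locate the threshold in Theorem 4 only between $\Lambda/20$ and $8\Lambda$. We also do not know whether the logarithm in Theorem 5 is necessary.

## A Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** The stated $g$ vanishes at $0$, so $Q(\lambda)=g(\lambda)/\lambda$ is a polynomial of degree $K-1$, and $Q(0)>0$. This suffices for $K=1$.

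Let $K\ge2$. The roots $\lambda_j$ of $Q$ are given by
$$\frac{L+\mu-2\lambda_j}{L-\mu}=\cosh(h_0+2\pi\mathrm ij/K),\qquad1\le j<K,$$
so $\operatorname{Re}\lambda_j=(L+\mu)\sin^2(\pi j/K)$. Take $\gamma^{-1}=(L+\mu)\sin^2(\pi/K)$. As a real polynomial in $z=1-\gamma\lambda$, $Q$ then has all its roots in $\operatorname{Re}z\le0$. Its monic real linear and quadratic factors have nonnegative coefficients, and $Q$ is positive at $z=1$. Hence all its coefficients $\theta_k$ are nonnegative.

On $[\mu,L]$, the extreme values of $g$ are $\cosh(Kh_0)\pm1$. This gives $\kappa_\star$, which decreases in $K$ and equals $\kappa_0$ at $K=1$. Finally, use $\coth^2t\le1+t^{-2}$ and $h_0\ge2/\sqrt{\kappa_0}$. ∎

**Proof of Lemma 2.** Put $H_i=g(A_i)$. Since $\mathbb E H_i(\tilde x-c_i)=0$,
$$\|p-\tilde x\|_{\mathbb EH_i}^2+\mathbb E\|\tilde x-c_i\|_{H_i}^2=\mathbb E\|p-c_i\|_{H_i}^2\le\tilde LC^2.\tag{5}$$
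This bounds $\|\tilde x-p\|$. Taking $g(\lambda)=\lambda$ bounds $\|x^*-p\|$.

In the standard settings, $Q$ takes values between $a=\tilde L/L$ and $b=\tilde\mu/\mu$. For $e=\tilde x-x^*$, the two optimality conditions give
$$\mathbb E[A_i]\,e=\mathbb E\big[A_i\big(I-Q(A_i)/\sqrt{ab}\big)(\tilde x-c_i)\big].$$
For $q\in[a,b]$ we have $(1-q/\sqrt{ab})^2\le(a^{-1/2}-b^{-1/2})^2q$. Take the inner product with $e$, and apply Cauchy–Schwarz and (5):
$$\mu\|e\|^2\le\mathbb E\|e\|^2_{A_i}\le(a^{-1/2}-b^{-1/2})^2\tilde LC^2=\mu(\sqrt{\kappa_0}-\sqrt\kappa)^2C^2.\qquad∎$$

**Proof of Theorem 1.** The matrices $V_i=\tau(I-\eta H_i)$ are symmetric contractions. Let $\bar V=\mathbb EV_i$, and let $\hat V_t$ be their average over $I_t$.

*The homogeneous recursion.* Suppose $y_{-1}=0$, $y_0$ is independent of the cohorts, and $y_{t+1}=(1+s)\hat V_ty_t-sy_{t-1}$. Define
$$\Phi_t=\|y_t\|^2-2s\langle\bar Vy_t,y_{t-1}\rangle+s^2\|y_{t-1}\|^2.$$
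Write $\mathbb E_t$ for expectation given the rounds before $t$. Then $\mathbb E_t\|\hat V_ty_t\|^2\le\frac1M\|y_t\|^2+(1-\frac1M)\|\bar Vy_t\|^2$. Since $\frac1M=\frac{1-s}{1+s}$,
$$\mathbb E_t\|y_{t+1}\|^2\le(1-s^2)\|y_t\|^2+2s(1+s)\big(\|\bar Vy_t\|^2-\langle\bar Vy_t,y_{t-1}\rangle\big)+s^2\|y_{t-1}\|^2,$$
$$\mathbb E_t\langle\bar Vy_{t+1},y_t\rangle=(1+s)\|\bar Vy_t\|^2-s\langle\bar Vy_t,y_{t-1}\rangle.$$
Hence $\mathbb E_t\Phi_{t+1}\le\Phi_t$. Because $\|\hat V_t\|\le1$, we obtain
$$\mathbb E\|\hat V_ty_t-sy_{t-1}\|^2\le\mathbb E\Phi_t\le\mathbb E\|y_0\|^2.\tag{6}$$

*Adding heterogeneity.* Let $\zeta_i=H_i(\tilde x-c_i)$, with cohort averages $\hat\zeta_t$. Then $\mathbb E\zeta_i=0$, and $\mathbb E\|\zeta_i\|^2\le\tilde L^2C^2$ by (5). Put $y_t=a_t(x_t-\tilde x)$ for $t<T$. Update (4) reads
$$y_{t+1}=(1+s)(\hat V_ty_t-\tau\eta a_t\hat\zeta_t)-sy_{t-1}\qquad(t<T-1),$$
$$b_T(x_T-\tilde x)=\hat V_{T-1}y_{T-1}-sy_{T-2}-\tau\eta a_{T-1}\hat\zeta_{T-1}.$$
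By linearity, $b_T(x_T-\tilde x)$ is the sum of a response to $y_0$ and a response to each $\hat\zeta_j$. By (6), their rms norms are at most $\|y_0\|$ and $(1+s)\tau\eta a_j\tilde LC/\sqrt M$, respectively. The responses to different $\hat\zeta_j$ are uncorrelated, because $\hat\zeta_j$ is centered and independent of later cohorts. Therefore
$$\|x_T-\tilde x\|_{\rm rms}\le\frac{\|x_0-\tilde x\|}{b_T}+\sqrt{1-s^2}\;\tau\eta\tilde LC\Big(\sum_{j<T}\frac{a_j^2}{b_T^2}\Big)^{1/2}.$$

*The coefficients.* By (2), $a_t=\rho^{-t}\big(1-(s\rho^2)^{t+1}\big)/(1-s\rho^2)$. Thus
$$b_T=\frac{a_T-s^2a_{T-2}}{1+s}\ge\frac{\rho^{-T}(1-s^2\rho^2)}{(1+s)(1-s\rho^2)}\ge\frac{\rho^{-T}}{1+s}.$$
Equation (2) also gives $(1+s)^2\rho^2(\tau^2-1)=(1-\rho^2)(1-s^2\rho^2)$, so
$$\sum_{j<T}\frac{a_j^2}{b_T^2}\le\frac{(1+s)^2\rho^2}{(1-s^2\rho^2)^2(1-\rho^2)}=\frac1{(1-s^2\rho^2)(\tau^2-1)}.$$
The theorem follows from $\tau^2\eta^2/(\tau^2-1)=1/(\tilde L\tilde\mu)$. ∎

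## B Proof of Theorem 2

The upper bound follows from Theorem 1 and Lemma 1, since $\tilde x=x^*$ when $C=0$. We prove the lower bound in three steps.

### B.1 Reduction to a Subspace

Given an instance and its cohorts, set $Y_0=\{0\}$ and
$$Y_{t+1}=Y_t+\operatorname{span}\{A_i^jy,\ A_i^jc_i:\ y\in Y_t,\ i\in I_t,\ 1\le j\le K\}.$$
The next lemma uses the standard device of a random rotation. Chewi et al. (2023) prove a related reduction for a single matrix.

**Lemma 4.** *Every instance admissible for $\mathcal E_T(D,C)$ satisfies $\mathcal E_T(D,C)^2\ge\mathbb E\operatorname{dist}(x^*,Y_T)^2$.*

*Proof.* On $\mathbb R^d\otimes\mathbb R^n$, consider the Hessians $O(A_i\otimes I)O^\top$ and minimizers $O(c_i\otimes e_1)$, where $O$ is Haar orthogonal and $n$ is large. This instance is admissible for every $O$. Fix a method, and condition on the cohorts and the method's randomness. By padding, we may assume that the server produces exactly $B$ vectors, including its output, with $B$ independent of $n$.

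Go through the server vectors and client gradients $x$ in order, revealing the pair $(O^\top x,x)$ for each. Let $X$ be the span of the first entries revealed so far. For a server vector, $x$ is determined by the past. For a gradient, $O^\top x$ is determined by the past, because the query point lies in $OX$. By Haar invariance and induction, $O$ is always, given the past, a uniformly random isometry from $X^\perp$ to $(OX)^\perp$.

Each server vector therefore satisfies $O^\top x\in X+\mathbb R\vartheta$, where $\vartheta$ is conditionally uniform on the unit sphere of $X^\perp$. (If $x\in OX$, draw $\vartheta$ independently.) Multiply $\vartheta$ by an independent $\chi$ variable with $\dim X^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $X$. This gives a standard Gaussian vector $G$, independent of the past, with $O^\top x\in X+\mathbb RG$.

View these $B$ independent Gaussian vectors as $d\times n$ matrices, and let $E\subseteq\mathbb R^n$ be the span of their rows. The space $\mathbb R^d\otimes E$ contains them and is invariant under every $A_i\otimes I$. By induction on rounds, $X\subseteq Y_t\otimes e_1+\mathbb R^d\otimes E$ just before the clients compute in round $t$. In the same way,
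$$O^\top x_T\in Y_T\otimes e_1+\mathbb R^d\otimes E.$$
Let $w$ be the component of $x^*$ orthogonal to $Y_T$, and $e'$ the component of $e_1$ orthogonal to $E$. Testing against $w\otimes e'$ shows that the error is at least $\|w\|\,\|e'\|$. Since $E$ has a rotation-invariant law, $\mathbb E\|e'\|^2\ge1-dB/n$. Remove the conditioning, choose an $O$ whose mean squared error is at least the average, and let $n\to\infty$. ∎

### B.2 One Local Step

Fix $\tau>1$ and a finite $M$, and let $\rho$ solve (2). Put
$$v=\frac{\rho+s/\rho}{1+s},\qquad m=\frac{1-\rho^2}{1+s},\qquad r=\frac{\sqrt s}\rho.$$

**Lemma 5.** *There is a finitely supported probability measure $\sigma$ on $[-1,1]$ such that, for $n\le T$, every polynomial $P$ of degree at most $n$ satisfies*
$$P(v)^2\le\Big(\frac1m\sum_{k=0}^nr^{2k}\Big)\int P(u)^2(1-u^2)\,d\sigma,\qquad
P(v)^2\le\Big(1+m\sum_{k=1}^nr^{2k}\Big)\int P^2\,d\sigma.$$

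*Proof.* If $s=0$, take the point mass at $\rho$. Otherwise define a bounded symmetric operator on $\ell^2(\mathbb N_0)$ by
$$(Jz)_k=\frac{\sqrt s}{1+s}(z_{k-1}+z_{k+1}),\qquad z_{-1}:=z_0/r.$$
Define $\Gamma$ by $(\Gamma z)_0=\sqrt m\,z_0$ and $(\Gamma z)_{k+1}=(z_{k+1}-sz_{k-1})/(1+s)$. Sum the identity
$$s(a+b)^2+(b-sa)^2=(1+s)(sa^2+b^2)$$
over $(a,b)=(z_{k-1},z_{k+1})$ for $k\ge0$. This gives $I-J^2=\Gamma^*\Gamma$.

Since $s<1$, $\Gamma$ is boundedly invertible, and hence so is $W=(I-J^2)^{1/2}$. Since $\Gamma^*e_0=\sqrt m\,e_0$, the vector $\xi=\sqrt m\,W^{-1}e_0$ has norm 1. Let $\sigma$ be the spectral measure of $J$ at $\xi$.

The sequence $(r^k)$ formally solves $Jz=vz$, and $P(J)e_0$ is supported on $\{0,\dots,n\}$. So for any $z\in\ell^2$ with $z_k=r^k$ for $k\le n$,
$$P(v)=\langle z,P(J)e_0\rangle=m^{-1/2}\langle z,WP(J)\xi\rangle=m^{-1/2}\langle Wz,P(J)\xi\rangle.$$
For the first inequality, extend $z$ by zeros and apply Cauchy–Schwarz. For the second, extend it by $z_{k+1}=sz_{k-1}$ for $k\ge n$. Then $\|Wz\|^2=\|\Gamma z\|^2=m+m^2\sum_{k=1}^nr^{2k}$.

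Finally, Carathéodory's theorem replaces $\sigma$ by a finitely supported measure with the same moments up to order $2T+2$. ∎

A *chain* is a possibly empty sequence $S=(i_1,\dots,i_k)$ of clients sampled in strictly increasing rounds. We write $V_S=V_{i_k}\cdots V_{i_1}$.

**Lemma 6.** *For every $N$, there are symmetric contractions $V_1,\dots,V_N$ and a unit vector $x_\circ$ in a Euclidean space $\mathcal G$ with the following property. Whenever the $MT$ sampled clients are distinct, some $w$ with $\|w\|\le\rho^{-T}$ satisfies $\langle w,V_Sx_\circ\rangle=\tau^{|S|}$ for all chains $S$.*

*Proof.* Let $\mathcal H=L^2(\sigma)$, with $\sigma$ from Lemma 5. Now let $\xi$ be the constant function 1, and let $J$ and $W$ be multiplication by $u$ and $\sqrt{1-u^2}$. By Lemma 5 and Riesz representation, for each $n\le T$ there are $\lambda_n,\lambda_n'\in\mathcal H$ with
$$\langle\lambda_n,WJ^j\xi\rangle=\langle\lambda_n',J^j\xi\rangle=v^j\quad(0\le j\le n),$$
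$$\|\lambda_n\|^2\le\frac1m\sum_{k=0}^nr^{2k},\qquad\|\lambda_n'\|^2\le1+m\sum_{k=1}^nr^{2k}.$$

*The instance.* Give each client a private factor $\mathcal R_i=\mathbb R\omega\oplus\mathcal H$, where $\omega$ is a unit vector. Set $\mathcal G=\mathcal H\otimes\mathcal R_1\otimes\dots\otimes\mathcal R_N$ and $x_\circ=\xi\otimes\omega^{\otimes N}$. The operator $V_i$ acts only on the factors $\mathcal H\otimes\mathcal R_i$. There, for $z\in\mathcal H$,
$$z\otimes\omega\mapsto Jz\otimes\omega+\xi\otimes Wz,\qquad\xi\otimes z\mapsto Wz\otimes\omega-\xi\otimes Jz,$$
and it is zero on the orthogonal complement of these vectors. Its nonzero block is the Halmos dilation of $J$, which is symmetric and orthogonal.

*The test vector.* Consider a chain $S'=(i_1,\dots,i_k)$ in rounds $t_1<\dots<t_k$. Put $t_0=-1$, $t_{k+1}=T$ and $n_l=t_{l+1}-t_l-1$. Let $w_{S'}$ be the product vector with $\lambda'_{n_k}$ in $\mathcal H$, with $\lambda_{n_{l-1}}$ in $\mathcal R_{i_l}$ for $1\le l\le k$, and with $\omega$ elsewhere. These vectors are mutually orthogonal. Define
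$$w=\sum_{S'}(\tau-v)^{|S'|}w_{S'}.$$

Expanding $V_Sx_\circ$ gives one product vector for each subchain $S'=(i_1,\dots,i_k)$ of $S$. It has $J^{j_k}\xi$ in $\mathcal H$, $WJ^{j_{l-1}}\xi$ in $\mathcal R_{i_l}$, and $\omega$ elsewhere. Here $j_l\le n_l$ counts the members of $S$ strictly between rounds $t_l$ and $t_{l+1}$. This vector has inner product $v^{|S|-|S'|}$ with $w_{S'}$, and it is orthogonal to the other terms of $w$. The binomial theorem gives $\langle w,V_Sx_\circ\rangle=\tau^{|S|}$.

*Its norm.* Each chosen round offers $M$ clients, so
$$\rho^{2T}\|w\|^2=\sum_{k=0}^T\ \sum_{n_0+\dots+n_k=T-k}\rho^{2n_k}\|\lambda'_{n_k}\|^2\prod_{l<k}M(\tau-v)^2\rho^{2n_l+2}\|\lambda_{n_l}\|^2.\tag{7}$$
Let $Z$ be the sum of two independent geometric variables on $\mathbb N_0$, which are at least $j$ with probabilities $\rho^{2j}$ and $s^j$. By (2), $\tau-v=(1-\rho^2)/(M\rho)$. Hence
$$M(\tau-v)^2\rho^{2n+2}\|\lambda_n\|^2\le(1-\rho^2)(1-s)\sum_{k=0}^ns^k\rho^{2(n-k)}=\Pr[Z=n],$$
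$$\rho^{2n}\|\lambda_n'\|^2\le\rho^{2n}+(1-\rho^2)\sum_{k=1}^ns^k\rho^{2(n-k)}=\Pr[Z\ge n].$$
Consider a walk from $-1$ with independent increments distributed as $Z+1$. Each summand of (7) is at most the probability that the walk meets $\{0,\dots,T-1\}$ exactly in $\{t_1,\dots,t_k\}$. These events are disjoint, so (7) is at most 1. ∎

### B.3 General $K$

From now on, $\tau=\mathsf T_K(\tau_0)$, so that $\rho=\rho_\star$.

**Proof of Lemma 3.** For $y\in[-1,1]$, the roots $u_1,\dots,u_K$ of $\mathsf T_K(u)-y$, counted with multiplicity, lie in $[-1,1]$. The logarithmic derivative of this polynomial at $\tau_0$ shows that the positive numbers
$$\pi_j=\frac{\tau-y}{\mathsf T_K'(\tau_0)\,(\tau_0-u_j)}$$
sum to 1. Choose a symmetric $K\times K$ matrix $U_y$ with eigenvalues $u_j$, whose orthonormal eigenvectors have first coordinates $\sqrt{\pi_j}$. Then
$$\langle e_1,P(U_y)e_1\rangle=\sum_j\pi_jP(u_j)=P(\tau_0)-\frac{\tau-y}{\mathsf T_K'(\tau_0)}\sum_j\frac{P(\tau_0)-P(u_j)}{\tau_0-u_j}.$$
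The last sum is a fixed linear combination of the power sums $\sum_ju_j^l$ with $l<K$. By Newton's identities, these do not depend on the constant coefficient of $\mathsf T_K(u)-y$. The right side is therefore an affine function $P^\flat(y)$, and $P^\flat(\tau)=P(\tau_0)$. If $V=\sum_yy\,\Pi_y$ is the spectral decomposition of $V$, take $U=\sum_y\Pi_y\otimes U_y$. ∎

**Proof of the lower bound in Theorem 2.** Take $N$ equally likely clients and the operators $V_i$ of Lemma 6. On $\mathcal G\otimes(\mathbb R^K)^{\otimes N}$, let $U_i$ be the operator that Lemma 3 builds from $V_i$, acting on $\mathcal G$ and the $i$-th copy of $\mathbb R^K$. Set
$$A_i=\tfrac{L-\mu}2(\tau_0I-U_i),\qquad c_i=x^*=D\,x_\circ\otimes e_1^{\otimes N}.$$
Assumptions 1 and 2 hold with $C=0$.

Suppose the sampled clients are distinct, and let $w'=w\otimes e_1^{\otimes N}$. Take a chain $(i_1,\dots,i_k)$ and polynomials $P_1,\dots,P_k$ of degree at most $K$. Each copy of $\mathbb R^K$ is acted on by at most one of the operators $P_l(U_{i_l})$. The compression of their product is therefore the product of their compressions. By Lemmas 3 and 6,
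$$\langle w',P_k(U_{i_k})\cdots P_1(U_{i_1})x^*\rangle=D\,\langle w,P_k^\flat(V_{i_k})\cdots P_1^\flat(V_{i_1})x_\circ\rangle=D\prod_{l=1}^kP_l(\tau_0).$$
The space $Y_T$ is spanned by vectors of this form in which $P_1(U_{i_1})$ is a positive power of $A_{i_1}$, so that $P_1(\tau_0)=0$. Hence $w'\perp Y_T$. The empty chain gives $\langle w',x^*\rangle=D$. Thus $\operatorname{dist}(x^*,Y_T)\ge\rho_\star^TD$.

The sampled clients are distinct with probability tending to 1 as $N\to\infty$. Lemma 4 completes the proof. ∎

## C Proof of Theorem 3

Both instances below have $p=0$, so $\|x^*\|\le\sqrt{\kappa_0}\,C\le D$ by Lemma 2. By Lemma 4, it suffices to bound $\operatorname{dist}(x^*,Y_T)$ from below.

**The Sampling Term.** Take $N$ equally likely clients in $\mathbb R^{N+1}$, with
$$v_i=\frac{e_0+\sqrt{\kappa_0}\,e_i}{\sqrt{\kappa_0+1}},\qquad A_i=\mu I+(L-\mu)v_iv_i^\top,\qquad c_i=Cv_i.$$
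As $N\to\infty$, both $\mathbb Ev_i-e_0/\sqrt{\kappa_0+1}$ and $\mathbb Ev_iv_i^\top-e_0e_0^\top/(\kappa_0+1)$ tend to zero in norm. Therefore
$$x^*=LC\,(\mathbb EA_i)^{-1}\mathbb Ev_i=\tfrac12\sqrt{\kappa_0+1}\,Ce_0+o(1).$$
The space $Y_T$ lies in the span of the sampled $v_i$. It is thus orthogonal to $e_0-\kappa_0^{-1/2}\sum_{i\text{ sampled}}e_i$, a vector of squared norm at most $1+MT/\kappa_0$. This gives the second term of the maximum.

On this instance, the FedAvg fixed point tends to $\mathbb Ec_i$ as $K\to\infty$, and $\|\mathbb Ec_i\|\le C$. For $\kappa_0\ge400$ and large $N$ and $K$, its distance from $x^*$ therefore exceeds $8C$.

**The Communication Term.** We modify the first link in the two-client chain of Arjevani and Shamir (2015). Put $\beta=1/(\sqrt{\kappa_0}-1)\le1/2$ and $\rho_0=e^{-h_0}$. In $\ell^2(\mathbb N_0)$, let
$$v_0=e_0,\qquad v_1=\sqrt{1-\beta}\,e_0-\sqrt\beta\,e_1,\qquad v_k=(e_{k-1}-e_k)/\sqrt2\quad(k\ge2).$$
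Two equally likely clients $i\in\{0,1\}$ have $A_i=\mu I+(L-\mu)\sum_{k\equiv i\ (\mathrm{mod}\ 2)}v_kv_k^\top$, with $c_0=Ce_0$ and $c_1=0$. The optimality condition is
$$\Big((\tau_0-1)I+\sum_kv_kv_k^\top\Big)x^*=\frac{\kappa_0}{\kappa_0-1}Ce_0.$$
Since $2\tau_0=\rho_0+\rho_0^{-1}$ and $\tau_0-1+(1-\rho_0)/2=\beta$, every row $k\ge1$ is satisfied by
$$x_0^*=2\phi/\sqrt{1-\beta},\qquad x_k^*=\phi\,\beta^{-1/2}\rho_0^{k-1}\quad(k\ge1).$$
Row 0 reads $\phi\big(2\tau_0/\sqrt{1-\beta}+\sqrt{1-\beta}\big)=\kappa_0C/(\kappa_0-1)$. As $\tau_0\le5/4$, this gives $\phi\ge C/5$.

Each $A_i$ is block diagonal, with blocks of at most two consecutive coordinates. So $Y_T\subseteq\operatorname{span}(e_0,\dots,e_T)$ for every $K$, and
$$\operatorname{dist}(x^*,Y_T)^2\ge\frac{\phi^2\rho_0^{2T}}{\beta(1-\rho_0^2)}=\phi^2\rho_0^{2T}\,\frac{(\sqrt{\kappa_0}-1)(\sqrt{\kappa_0}+1)^2}{4\sqrt{\kappa_0}}\ge\frac{\kappa_0C^2\rho_0^{2T}}{100}.$$
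To obtain finite dimension, compress both Hessians to the first $n$ coordinates. This preserves the assumptions and the block structure. The minimizers converge to $x^*$ as $n\to\infty$, because $A_0+A_1$ is bounded and coercive. ∎

## D Proofs of Theorems 4 and 5

### D.1 A Server for General Losses

The next lemma combines accelerated mini-batch SGD, as in Woodworth and Srebro (2021), with the shifted-point oracle of Devolder et al. (2014). Capping the momentum lets the tolerated shift depend only on $M$.

**Lemma 7.** *Let each $F_i$ be convex and $\ell$-smooth, with minimum $F_i(c_i)=0$, and let Assumption 2 hold. Let $F=\mathbb EF_i$ be $(\ell/\kappa)$-strongly convex, with minimizer $\tilde x$. Suppose that client $i$, given $x$, returns $q^i=\nabla F_i(x^i)$ for a point $x^i$ with*
$$\ell\|x^i-x\|^2\le\frac{F_i(x)}{16M}.\tag{8}$$
*Then $\|\tilde x-p\|\le\sqrt\kappa\,C$. Moreover, from any $x$, the server can compute in $O(\sqrt\kappa+\kappa/M)$ rounds a point $x'$ with*
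$$\mathbb E\|x'-\tilde x\|^2\le\tfrac18\|x-\tilde x\|^2+\min\{1,\sqrt\kappa/M\}\,\kappa C^2.$$

*Proof.* Write $F^*=F(\tilde x)$. Then $0\le F^*\le F(p)\le\ell C^2/2$, and strong convexity gives the first claim.

Let $\bar w=\min\{M,\sqrt\kappa\}$, $w_t=\min\{\bar w,1+t/4\}$ and $\eta=1/(64\ell)$. Starting from $u_0=z_0=x$, iterate
$$x_t=(1-w_t^{-1})u_t+w_t^{-1}z_t,\qquad u_{t+1}=x_t-\eta q_t,\qquad z_{t+1}=z_t-\eta w_tq_t,$$
where $q_t$ is the average reply to $x_t$. Let $\bar q=\mathbb E_tq_t$. Since $\|\nabla F_i\|^2\le2\ell F_i$, condition (8) gives $\|q^i\|^2\le4\ell F_i(x_t)$. Hence
$$\mathbb E_t\|q_t\|^2\le\|\bar q\|^2+\frac{4\ell F(x_t)}M,\qquad
\mathbb E_tF(u_{t+1})\ge F(x_t)-\eta\langle\nabla F(x_t),\bar q\rangle\ge\tfrac12F(x_t).\tag{9}$$

The affine function $\psi(z)=\mathbb E_i[F_i(x^i)+\langle q^i,z-x^i\rangle]$ has slope $\bar q$. By convexity, smoothness and (8),
$$\psi(z)\le F(z)\le\psi(z)+\ell\|z-x_t\|^2+\frac{F(x_t)}{16M}.$$
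Consequently,
$$\mathbb E_tF(u_{t+1})\le\psi(x_t)-\eta\|\bar q\|^2+\ell\eta^2\,\mathbb E_t\|q_t\|^2+\frac{F(x_t)}{16M},$$
$$\psi(x_t)\le(1-w_t^{-1})F(u_t)+w_t^{-1}\big(F^*+\langle\bar q,z_t-\tilde x\rangle\big).$$

Put $\Delta_t=\mathbb EF(u_t)-F^*$ and $\Psi_t=\mathbb E\|z_t-\tilde x\|^2/(2\eta)$. Then
$$\Psi_{t+1}=\Psi_t-w_t\,\mathbb E\langle\bar q,z_t-\tilde x\rangle+\tfrac12\eta w_t^2\,\mathbb E\|q_t\|^2.$$
Add $w_t^2$ times the two preceding inequalities, and use (9) and $\ell\eta^2+\eta/2\le\eta$. This yields
$$w_t^2\Delta_{t+1}+\Psi_{t+1}\le(w_t^2-w_t)\Delta_t+\Psi_t+\frac{w_t^2}{4M}(\Delta_{t+1}+F^*).$$
We have $w_0=1$, $w_t\le\bar w\le M$, and $w_{t+1}^2-w_{t+1}\le w_t^2-w_t/2$. Summing over $t<N$ gives
$$\sum_{t<N}w_t\Delta_{t+1}\le4\Psi_0+\frac{\bar w}MF^*\sum_{t<N}w_t.$$
Take $N=\lceil4096\kappa/\bar w\rceil\ge8\bar w$, so that $\sum_{t<N}w_t\ge N\bar w/2$. Let $x'$ be the average of the $u_{t+1}$ with weights $w_t$. By Jensen's inequality and strong convexity,
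$$\mathbb E\|x'-\tilde x\|^2\le\frac{512\kappa}{N\bar w}\|x-\tilde x\|^2+\frac{\bar w}M\kappa C^2.\qquad∎$$

### D.2 Lower Bounds

For $\kappa_0\ge9$ and $K\le\sqrt{\kappa_0}$, we have $h_0\asymp\kappa_0^{-1/2}$ and $h\le Kh_0=O(1)$. So (3) gives $h^2+h/M\asymp K^2/\kappa_0$, that is, $1/h\asymp R(K)$.

Since $\mathcal E_T(D,C)\ge\mathcal E_T(D,0)$, Theorem 2 forces $T\ge h^{-1}\log(D/\epsilon)$. If $\epsilon\le\Lambda/20$, Theorem 3 also forces
$$T\ge h_0^{-1}\log\frac{\Lambda}{10\epsilon}\qquad\text{and}\qquad T\ge\frac{\kappa_0}M\Big(\frac{\Lambda^2}{4\epsilon^2}-1\Big).$$
These are the lower bounds of Theorem 4. Theorem 5 inherits them, because its class contains the quadratics.

### D.3 Upper Bounds

We first reach error $7\Lambda+\epsilon/8$, which is enough when $\epsilon\ge8\Lambda$.

**Reaching the Floor for Quadratic Models.** Corollary 1(b) does this in $O(R(K)\log(D/\epsilon))$ rounds.

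**Reaching the Floor for General Losses.** Normalize $\min f_i=0$. Lemma 7 with $F_i=f_i$ gives $\|x^*-p\|\le\Lambda$. Let $k=\lfloor K/(34\log_2(2M))\rfloor$. If $k=0$, use Lemma 7 with $F_i=f_i$, $x^i=x$ and $\kappa=\kappa_0$.

Otherwise, put $\ell=L/k^2$ and
$$F_i(x)=\min_y\varphi(y),\qquad\varphi(y)=f_i(y)+\tfrac\ell2\|y-x\|^2.$$
This Moreau envelope is $\ell$-smooth and $\frac{\ell\mu}{\ell+\mu}$-strongly convex, with minimum $F_i(c_i)=0$. So we may take $\kappa=1+\kappa_0/k^2\le2\kappa_0/k^2$.

For any $y$, we have $\nabla f_i(y)=\nabla F_i(x^i)$ at the point $x^i=y+\nabla f_i(y)/\ell=x+\nabla\varphi(y)/\ell$. The minimizer $y^*$ of $\varphi$ satisfies $\frac\ell2\|y^*-x\|^2\le F_i(x)$. Thus (8) holds as soon as
$$\|\nabla\varphi(y)\|\le\ell\|y^*-x\|/\sqrt{32M}.\tag{10}$$

We use two known fixed-coefficient methods, run one after the other as in Nesterov et al. (2021). On an $L'$-smooth convex function $\varphi$, with $n$ gradient evaluations each:

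- Nesterov's method gives $\varphi(y_n)-\min\varphi\le2L'\|y_0-y^*\|^2/(n+1)^2$ (Beck and Teboulle, 2009).
- OGM-G gives $\|\nabla\varphi(y_n)\|^2\le4L'(\varphi(y_0)-\min\varphi)/(n+1)^2$ (Kim and Fessler, 2021).

Take $L'=2L$ and $n=6k$. Since $\varphi$ is $\ell$-strongly convex, one run of the first method halves the distance to $y^*$. One run of each, in order, gives a gradient norm of at most $\ell$ times the initial distance. Starting from $x$, the client therefore achieves (10) in $\lceil\log_2\sqrt{32M}\rceil+2$ runs. Including the final gradient, it uses at most $34k\log_2(2M)\le K$ evaluations.

In both cases $\kappa\le2\kappa_0$, so $\|\tilde x-x^*\|\le2.5\Lambda$. After $j$ applications of Lemma 7, the rms distance to $x^*$ is at most
$$8^{-j/2}(D+2.5\Lambda)+\sqrt{16/7}\,\Lambda+2.5\Lambda\le8^{-j/2}D+7\Lambda.$$
Hence $j=O(\log(D/\epsilon))$ applications suffice. Each takes $O\big(R(\max\{1,K/\log_2(2M)\})\big)$ rounds.

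**Passing the Floor.** Suppose $\epsilon\le\Lambda/20$. In either model, the rms error is now at most $8\Lambda$. For $j=1,2,\dots$, apply Lemma 7 with $F_i=f_i$ and cohort size $M\lceil4^j\sqrt{\kappa_0}/M\rceil$. The server obtains this cohort size by broadcasting the same point for $\lceil4^j\sqrt{\kappa_0}/M\rceil$ rounds.

The mean squared errors satisfy $\varepsilon_j^2\le\varepsilon_{j-1}^2/8+4^{-j}\Lambda^2$, so $\varepsilon_j\le8\cdot2^{-j}\Lambda$ by induction. Stage $j$ takes $O(\sqrt{\kappa_0}+4^j\kappa_0/M)$ rounds. Summing over $j\le\lceil\log_2(8\Lambda/\epsilon)\rceil$ gives
$$O\Big(\sqrt{\kappa_0}\log\frac\Lambda\epsilon+\frac{\kappa_0\Lambda^2}{M\epsilon^2}\Big)$$
further rounds. This proves Theorems 4 and 5. ∎
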